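# Generic strongly 2-connected networks of any order are identifiable, up to scaling, from two excitations and two measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known path conditions for the identifiability of a dynamical network compare the true network with alternatives of unbounded order. They require a known topology, and an excitation or a sensor at every node. This paper shows that much less is needed when the alternatives may not have more free parameters than the true network. We consider strictly proper modules with generic coefficients and arbitrary orders, including order one. Suppose that every node can be reached from an excited node and can reach a measured node, and that this remains true when any one node is deleted. We prove that the input-output transfer matrix then determines the number of nodes, the topology and all modules, up to the labels and constant scalings of the hidden nodes. In particular, any two excitations and any two measurements suffice for a strongly 2-connected network of any size. This remains true with generic strictly proper actuators and sensors whose dynamics and locations are unknown. For connected bidirectional networks in which the same nodes are excited and measured, the graph condition is also necessary.

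**Index Terms:** Network analysis and control; system identification; hidden nodes.

## I. Introduction

This paper studies networks whose node signals are linked by scalar rational transfer functions, called modules. Some nodes are excited, some are measured, and the others are hidden. We ask how much of the network is determined by the transfer matrix from the excitations to the measurements.

Hendrickx, Gevers and Bazanella [1] answered this question for a known topology with all nodes excited. The network is then generically identifiable if and only if the out-neighbors of each node can be joined to the measured nodes by vertex-disjoint paths. Hence at least as many sensors are needed as the largest out-degree. If the topology is unknown, all nodes but one must be measured.

With partial excitation, every node must still be excited or measured [2]. The number of measured transfer functions cannot be smaller than the number of modules in the frequency-wise test of [3], and further necessary conditions are given in [4]. Hansson [5] recently showed that this local test does not guarantee global uniqueness.

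These results, like the impossibility result of Gonçalves and Warnick [6], do not restrict the orders of the competing modules. In practice, one prefers the model with fewer parameters. This raises the following questions.

1. Can the simplest network that explains the data be unique when the number of signals does not grow with the size or the degrees of the network?
2. Can the hidden nodes be counted and their connections recovered?
3. Is this possible with modules of low order?
4. Can one drop the assumption that the actuator dynamics are known, as proposed in [1]?
5. Where should the excitations and sensors be placed?

Knowledge of orders has been used for closed loops [7] and for diffusively coupled networks [8]. In [9], constant couplings are recovered between nodes whose dynamics are known. In [10], the order of a state-space realization is minimized for a network that has already been identified. None of these works recovers unknown dynamic modules among an unknown number of hidden nodes.

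Our main contribution is a sufficient graph condition for such a recovery, valid for generic strictly proper modules of all orders. Each unexcited node should have **two** disjoint paths from the excited nodes, and each unmeasured node should have **two** disjoint paths to the measured nodes. The degrees play no further role. Under this condition, any network with the same transfer matrix and no more free parameters differs from the true one only by the labels and scalings of its hidden nodes. No assumption is made on the topology of the competing network. The result is one of uniqueness, and we do not give an estimation algorithm.

Two ideas are borrowed. Generic solutions of an inverse problem share a tangent space; this is central to global rigidity theory [11], including the case of an unknown graph [12]. Our condition also resembles Tanigawa's vertex-redundancy condition in that theory [13]. The second idea is to strip a network from its boundary, as is done for planar resistor networks [14]. The new step is to show that a subspace of the tangent space, defined by the transfer matrix alone, isolates the modules entering an excited node and reveals the signals of its in-neighbors.

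Section II states the problem and Section III gives examples. Section IV establishes basic facts on generic networks. Section V proves the main theorem, and Section VI draws its consequences for the choice of signals. Section VII treats the cost of checking the conditions, and Section VIII concludes.

## II. Statement of the problem

A network has a finite node set $V$, a set $\mathcal B$ of excited nodes and a set $\mathcal C$ of measured nodes. Its equations are

$$w(t)=G(q)w(t)+Br(t)+v(t),\qquad y(t)=Cw(t),$$

where $q^{-1}$ is the delay operator and $B$, $C$ select $\mathcal B$, $\mathcal C$. We put

$$T=(I-G)^{-1},\qquad F=CTB .$$

There is an edge $i\to j$ when $G_{ji}\ne0$. The nodes of $\mathcal B\cup\mathcal C$ are *terminals*, and the others are *hidden*.

**Standing assumptions.**

- $G$ has a zero diagonal and strictly proper rational entries.
- The experiment is informative, so that $F$ is known exactly. The noise $v$ is not used.
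- The network is *active*: every node has a path from $\mathcal B$ and a path to $\mathcal C$. Paths of length zero are allowed.

A hidden node that violates the last assumption has no effect on $F$ and can be deleted. Stability plays no role in the proofs, and complex coefficients are allowed.

Write each nonzero module in lowest terms, with a monic denominator of degree $n_{ji}\ge1$. Counting the $n_{ji}$ numerator coefficients, it has $2n_{ji}$ coefficients. The *order* of the network is $N=\sum n_{ji}$.

**Definition 1.** A network is *generic* if its $2N$ coefficients are algebraically independent over $\mathbb Q$.

For each graph and each choice of orders, all real coefficient vectors outside a set of measure zero are generic. Generic modules have relative degree one and no common poles. Thus, unlike the parametrization of [1], ours does not include factors $z^{-k}$ whose poles are fixed at the origin.

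Two networks are *equivalent* if one is obtained from the other by renaming hidden nodes and replacing $G$ by $SGS^{-1}$, where $S$ is constant, diagonal, invertible and equal to $1$ on the terminals. Equivalent networks have the same $F$. If both are real, then $S$ is real. With $h$ hidden nodes, the number of free parameters is therefore

$$\nu(G)=2N-h .$$

**Definition 2.** A *rival* of $G$ is an active network $G'$ with the same $\mathcal B$, $\mathcal C$ and $F$, and with $\nu(G')\le\nu(G)$. Its hidden nodes, graph, orders and coefficients are otherwise arbitrary. We call $G$ *reconstructible* if every rival is equivalent to $G$.

The rivals of $G$ include all active networks on $V$ of order at most $N$ that have transfer matrix $F$. If $G$ is generic, they also include all generic active networks with transfer matrix $F$, of any size and order (Proposition 4.1).

## III. Motivating examples

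**Example 1.** Let $\mathcal B=\mathcal C=\{1,2\}$, and join a hidden node 3 to both terminals in both directions. Then

$$I-F^{-1}=\begin{pmatrix}G_{13}\\G_{23}\end{pmatrix}\begin{pmatrix}G_{31}&G_{32}\end{pmatrix}.$$

Multiplying the column by a biproper function and dividing the row by it leaves $F$ unchanged. Some restriction on the competing networks is thus indispensable. For generic modules, a nonconstant multiplier increases the order, so it does not produce a rival.

**Example 2.** Join a hidden node $v$ in both directions to a single node $u$. Only the product $G_{uv}G_{vu}$ affects $F$. Exchanging the two modules produces a rival, however many other nodes are excited and measured.

**Example 3.** Let $\mathcal B=\{b\}$ and $\mathcal C=\{c\}$. Reverse all edges and apply the permutation $\pi$ that exchanges $b$ and $c$. Since $F$ is scalar, this produces a rival. For generic $G$, an equivalence must match modules with equal poles, so it must send each node $u$ to $\pi(v)$ for every neighbor $v$ of $u$. This is impossible if some node has two neighbors. One excitation and one measurement are therefore not enough.

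In the last two examples, the ambiguity comes from signals that are forced through a single node. We shall prove that a generic network without such a bottleneck is reconstructible.

## IV. Basic results

**Notations and definitions.**

- As in [1], $b_{\mathcal A\to\mathcal A'}$ is the largest number of vertex-disjoint paths from $\mathcal A$ to $\mathcal A'$. By Menger's theorem, it is the smallest size of a node set meeting all such paths [15].
- For $v\in V$, $t_v=T_{\mathcal C,v}$ is a column and $w_v=T_{v,\mathcal B}$ is a row.
- $\varepsilon_v$ equals $0$ if $v\in\mathcal C$, and $1$ otherwise.
- For two columns, $a\wedge b$ is the vector of their $2\times2$ minors. It vanishes exactly when they are dependent over $\mathbb C(z)$. We apply $a\wedge{}$ to a matrix column by column.

We expand each generic module in partial fractions and regard each term

$$g_e(z)=\frac{\kappa_e}{z-p_e}$$

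as a separate *arc* $e$, with tail $e^-$ and head $e^+$. There are $N$ arcs, and the $2N$ numbers $p_e,\kappa_e$ are algebraically independent. As a series in $z^{-1}$, $T_{ji}$ is the sum over all walks from $i$ to $j$ of the products of their $g_e$.

The coefficients of these series are polynomials in $(p,\kappa)$ with integer coefficients. A lower bound on the rank of a family of such series therefore holds for generic networks as soon as it holds for one value of the parameters. We call this argument *specialization*.

**Lemma 4.1.** Let $G$ be generic.

(a) If the distance from $i$ to $j$ is $k<\infty$, then $T_{ji}$ has relative degree $k$.

(b) If $b_{\{i,j\}\to\mathcal C}=2$, then $t_i\wedge t_j\ne0$.

(c) If $G$ is active, then $F$ has a minimal realization $(A,\tilde B,\tilde C,F(\infty))$ of dimension $N$. The rows of $(zI-A)^{-1}\tilde B$ and the columns of $\tilde C(zI-A)^{-1}$ are

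$$x_e=\frac{w_{e^-}}{z-p_e},\qquad \eta_e=\frac{\kappa_e\,t_{e^+}}{z-p_e},$$

and the characteristic polynomial of $A$ is $\chi=\det(I-G)\prod_e(z-p_e)$. Each of the families $(x_e)$, $(\eta_e)$ and $(w_v)$ is linearly independent over $\mathbb C$.

**Proof:** (a) The coefficient of $z^{-k}$ is a nonempty sum of distinct monomials in $\kappa$, and the earlier coefficients vanish.

(b) Specialize to zero all residues outside two disjoint paths. This is the argument of [1, Section V].

(c) Use one state $\xi_e$ for each arc. It obeys $\xi_e(t+1)=p_e\xi_e(t)+w_{e^-}(t)$ and contributes $\kappa_e\xi_e$ to the signal at $e^+$. This gives the formulas for $x_e$ and $\eta_e$, and a Schur complement gives $\chi$.

Choose a forest of arcs, rooted in $\mathcal B$, that reaches every node, and specialize all other residues to zero. Then $x_e$ has a pole at $p_e$, and its other poles belong to forest arcs that precede $e$. The $x_e$ are thus independent. By transposition, so are the $\eta_e$. Hence the realization is controllable and observable.

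Finally, $w_v=w_v(\infty)+\sum_{e^+=v}\kappa_ex_e$. The constant terms of the excited nodes are distinct unit rows, and each unexcited node has an incoming arc. So the $w_v$ are independent. ∎

We next describe the tangent space of the model in a way that depends on $F$ alone. A *derivation* is an additive map $\partial:\mathbb C\to\mathbb C$ with $\partial(ab)=a\,\partial b+b\,\partial a$. A derivation can take arbitrary prescribed values on an algebraically independent set [16, Chapter VIII]. We let it act on rational functions by $\partial z=0$, and define the complex vector space

$$\mathcal T=\{\partial F:\ \partial\text{ a derivation}\}.$$

Since $\partial T=T(\partial G)T$, every generic network with transfer matrix $F$ satisfies

$$\partial F=\sum_e t_{e^+}\left(\frac{\partial\kappa_e}{z-p_e}+\frac{\kappa_e\,\partial p_e}{(z-p_e)^2}\right)w_{e^-},\tag{1}$$

and the numbers $\partial p_e,\partial\kappa_e$ can be chosen freely. The same derivation acts on a network and on each of its rivals, which lets us compare them.

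The following lemma is proved in the Appendix.

**Lemma 4.2.** Let $G$ be generic and active. Let $y$ be an excited source such that no other node lies on all paths from $y$ to $\mathcal C$. Then $t_y\wedge\partial F=0$ if and only if there is a vector $s\in\mathbb C^V$, vanishing on $\mathcal C\cup(\mathcal B\setminus\{y\})$, such that

$$\partial p_e=0,\qquad \partial\kappa_e=\kappa_e(s_{e^+}-s_{e^-})\qquad\text{for all arcs }e. \tag{2}$$

The linear map $\partial\mapsto t_y\wedge\partial F$ has rank $2N-h-\varepsilon_y$.

**Proposition 4.1.** Let $G$ be generic and active. Then $\dim\mathcal T=\nu(G)$. Every generic active network with transfer matrix $F$ is a rival of $G$. Conversely, every rival is equivalent to a generic network and has the same $N$, $h$ and $\chi$ as $G$.

**Proof:** Adjoin an isolated node $y$ that is excited and measured. Then $t_y\wedge\partial F=0$ means $\partial F=0$, so Lemma 4.2 gives $\dim\mathcal T=2N-h$. The second claim follows because $\mathcal T$ depends only on $F$.

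Let $G'$ be a rival. Choose one incoming edge for each hidden node, so that these edges form a forest rooted in the terminals. Rescale the hidden nodes to make one nonzero numerator coefficient of each chosen module equal to 1. Let $\theta'$ be the vector of the remaining $\nu(G')$ coefficients.

Now $\partial F$ is a linear function of $\partial\theta'$, and $\dim\mathcal T\ge\nu(G')$. Hence $\nu(G')=\nu(G)$, and $\partial\theta'$ takes all values in $\mathbb C^{\nu(G')}$. It follows that $\theta'$ is algebraically independent, since a polynomial relation of least degree would impose a nontrivial linear constraint on $\partial\theta'$.

Rescale the hidden nodes again, by numbers that are algebraically independent over $\mathbb Q(\theta')$. These numbers and $\theta'$ can be recovered rationally from the new coefficients, so the new network is generic. Lemma 4.1(c) gives $N'=N$ and $\chi'=\chi$, and hence $h'=h$. ∎

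## V. Path-based results

### A. A linear algebraic reformulation

Fix an excited node $j$. Since $t_j$ is a column of $F$, the spaces

$$\mathcal D_j=\{\partial:\ t_j\wedge\partial F=0\},\qquad 
\mathcal T_j=\{\rho\in\mathbb C(z)^{1\times\mathcal B}:\ t_j\rho\in\mathcal T\}$$

depend only on $F$. We now compute them from the graph. No connectivity beyond activeness is assumed, because the result will also be applied to rivals.

Say that $y$ *screens* $v$ if every path from $v$ to $\mathcal C$ contains $y$. Every node screens itself. Take a path from $j$ to $\mathcal C$, and let $y$ be its last node that screens $j$. No other node screens $y$, since such a node would screen $j$ and come later on the path.

Let $R$ be the set of nodes screened by $y$. The set $R\setminus\{y\}$ contains no measured node, and every edge leaving $R$ starts at $y$. Let $N_R$ be the number of arcs with head in $R$, and $h_R$ the number of hidden nodes in $R$. Define

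$$\chi_R=\det\big((I-G)_{R\setminus\{y\},\,R\setminus\{y\}}\big)\prod_{e^+\in R}(z-p_e).$$

This is a monic polynomial of degree $N_R$. Its roots are simple, because its discriminant is nonzero at $\kappa=0$.

**Lemma 5.1.** Let $G$ be generic and active, and let $j,y,R$ be as above.

(a) $\dim\mathcal T_j=2N_R-h_R+\varepsilon_y$.

(b) If $y\ne j$, then some row of $\mathcal T_j$ has a $j$-th entry of relative degree exactly one.

(c) If $y=j$, then for each $\partial\in\mathcal D_j$ there is a constant $c$ such that

$$\partial t_j=\left(c+\frac{\partial\chi_R}{\chi_R}-\frac{\partial\chi}{\chi}\right)t_j .$$

(d) If $R=\{j\}$, then for each $\partial\in\mathcal D_j$ there are constants $c,\alpha_e$ such that

$$\partial F=t_j\left(c\,\iota_j+\sum_{e^+=j}\Big(\alpha_e+\frac{\kappa_e\,\partial p_e}{z-p_e}\Big)x_e\right),$$

where $\iota_j$ is the $j$-th unit row.

**Proof:** Let $G^\circ$ be the network on $(V\setminus R)\cup\{y\}$ formed by the arcs with head outside $R$. Excite it at $(\mathcal B\setminus R)\cup\{y\}$ and measure it at $\mathcal C$. It is generic and active, with order $N-N_R$ and $h-h_R$ hidden nodes. The node $y$ is a source of $G^\circ$. Every path from $y$ to $\mathcal C$ in $G$ lies in $G^\circ$, so Lemma 4.2 applies to $G^\circ$ and $y$.

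Splitting each walk at its last visit to $y$ gives

$$t_v=t_y^\circ T_{yv}\quad(v\in R),\qquad t_v=t_v^\circ+t_y^\circ T_{yv}\quad(v\notin R). \tag{3}$$

It also gives $w_u=w_u^\circ\Theta$ for every node $u$ of $G^\circ$, where $\Theta$ has the rows $\iota_b$ for $b\in\mathcal B\setminus R$ and the row $w_y$. The matrix $\Theta$ has full row rank, because $j\in\mathcal B\cap R$ and $T_{yj}\ne0$. Substitution in (1) yields

$$t_j\wedge\partial F=T_{yj}\,(t_y^\circ\wedge\partial F^\circ)\,\Theta .$$

By Lemma 4.2, this map has rank $2(N-N_R)-(h-h_R)-\varepsilon_y$. Subtracting this rank from $\dim\mathcal T$ proves (a). Moreover, every $\partial\in\mathcal D_j$ satisfies (2) on the arcs of $G^\circ$.

(b) Let $k\ge1$ be the distance from $j$ to $y$, and let $e$ be the last arc of a shortest path. Let $\partial$ be 1 on $p_e$ and 0 on the other parameters. By (1) and (3), $\partial F=t_j\rho$ with

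$$\rho=\frac{T_{yy}}{T_{yj}}\,\frac{\kappa_e\,w_{e^-}}{(z-p_e)^2}.$$

By Lemma 4.1(a), the $j$-th entry of $\rho$ has relative degree $-k+(k-1)+2=1$.

(c) Deleting row and column $j$ from $I-G$ leaves a block triangular matrix, with blocks indexed by $R\setminus\{j\}$ and $V\setminus R$. Cramer's rule and (3) give

$$t_j=t_j^\circ T_{jj}=t_j^\circ\,\frac{\chi_R\,\chi^\circ}{\chi}.$$

Equation (2) says that $\partial G^\circ=SG^\circ-G^\circ S$ with $S=\operatorname{diag}(s)$, and that the module poles of $G^\circ$ are fixed. Thus $\partial\chi^\circ=0$ and $\partial t_j^\circ=-s_jt_j^\circ$. This proves (c).

(d) The matrix $\partial G-(SG-GS)$ is supported on the edges entering $j$, and it has the same double-pole coefficients as $\partial G$. The contribution of $SG-GS$ to $\partial F$ is $C(ST-TS)B=-s_jt_j\iota_j$. ∎

### B. Recovering the modules that enter an excited node

**Proposition 5.1.** Let $G$ be generic and active. Let $j\in\mathcal B$ satisfy

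$$b_{\{j,v\}\to\mathcal C}=2\qquad\text{for every }v\ne j. \tag{4}$$

Then every rival is equivalent to a network $G'$ in which $j$ has the same in-neighbors as in $G$, with $G'_{ji}=G_{ji}$ and $w_i'=w_i$ for each in-neighbor $i$.

**Proof:** By Proposition 4.1, we may take $G'$ generic, and $\chi'=\chi$. Primes refer to $G'$. Condition (4) gives $y=j$ and $R=\{j\}$. The first two steps prove the same for $G'$.

*Step 1: $y'=j$.* For an arc $e$ entering $j$, the $j$-th entry of $x_e$ is $O(z^{-2})$, since $e^-\ne j$. By Lemma 5.1(d), the $j$-th entry of every row of $\mathcal T_j$ is a constant plus $O(z^{-2})$. Lemma 5.1(b), applied to $G'$, therefore forces $y'=j$.

*Step 2: $R'=\{j\}$, and the arcs entering $j$ have the same poles in both networks.* Apply Lemma 5.1(c) to both networks and compare strictly proper parts. This gives

$$\frac{\partial\chi_R}{\chi_R}=\frac{\partial\chi'_{R'}}{\chi'_{R'}}\qquad\text{for all }\partial\in\mathcal D_j. \tag{5}$$

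Let $\partial$ be 1 on the poles of the arcs of $G'$ with head in $R'$, and 0 on all other parameters of $G'$. By (1) and (3), it belongs to $\mathcal D_j$. The polynomial $\chi'_{R'}$ involves $z$ and these poles only through their differences, so

$$\partial\chi'_{R'}=-\frac{d}{dz}\chi'_{R'} .$$

The right side of (5) then has a pole at every root of $\chi'_{R'}$. These roots are simple, so $\chi'_{R'}$ divides $\chi_R$, and $N'_{R'}\le N_R$.

On the other hand, Lemma 5.1(a) gives $2N_R=2N'_{R'}-h'_{R'}$. Hence $h'_{R'}=0$ and $\chi'_{R'}=\chi_R$.

A node $v\in R'\setminus\{j\}$ would be neither hidden nor measured, so it would be excited. By (3), columns $v$ and $j$ of $F$ would be proportional. This contradicts (4) and Lemma 4.1(b). Thus $R'=\{j\}$. Since $\chi'_{R'}=\chi_R$, the arcs entering $j$ in the two networks can be indexed by one set $J$, with $p'_e=p_e$ for $e\in J$.

*Step 3: these arcs carry the same signals.* Fix $f\in J$. Let $\partial$ be 1 on $\kappa'_f$ and 0 on the other parameters of $G'$. Then $\partial F=t_jx'_f$, and $\partial p_e=\partial p'_e=0$ for all $e\in J$. Apply Lemma 5.1(d) to $G$. Since $x'_f$ is strictly proper, the constant $c$ vanishes, and

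$$x'_f\in\operatorname{span}\{x_e:e\in J\}. \tag{6}$$

The two minimal realizations of Lemma 4.1(c) are similar [17]. So there is a constant matrix $P$ with

$$x'_f=\sum_eP_{fe}x_e,\qquad \eta_e=\sum_f\eta'_fP_{fe},$$

where the sums run over all arcs. For $e\in J$,

$$\eta_e=\frac{\kappa_et_j}{z-p_e}=\frac{\kappa_e}{\kappa'_e}\,\eta'_e .$$

Thus column $e$ of $P$ has the single nonzero entry $P_{ee}=\kappa_e/\kappa'_e$. By (6), row $f$ of $P$ vanishes outside $J$. Therefore $\kappa'_fx'_f=\kappa_fx_f$. If $i$ and $i'$ are the tails of $f$ in $G$ and $G'$, this reads

$$\kappa'_f\,w'_{i'}=\kappa_f\,w_i . \tag{7}$$

*Step 4: matching the nodes.* If $i$ or $i'$ is excited, evaluating (7) at infinity gives $i=i'$ and $\kappa'_f=\kappa_f$. If one of them is measured, its row is a row of $F$, and the same conclusion follows from the independence of the rows $w_v$, or of the rows $w'_v$.

In the remaining case both are hidden. The same independence shows that $i$ and $i'$ determine each other, and that $\kappa'_f/\kappa_f$ depends only on $i$. Rename $i'$ as $i$, and rescale it so that $w'_i=w_i$. Rescaling preserves (7), so $\kappa'_f=\kappa_f$ for all $f\in J$. ∎

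A source can be recognized under a condition on the excitation side alone.

**Proposition 5.2.** Let $G$ be generic and active. Let $j$ be an unmeasured source such that every other node can be reached from $\mathcal B\setminus\{j\}$. Then $j$ is a source in every rival.

**Proof:** The node $j$ is excited and has an outgoing edge, because $G$ is active. Take the rival $G'$ generic, and let $U$ be the set of its nodes that cannot be reached from $\mathcal B\setminus\{j\}$.

Deleting column $j$ from $F$ leaves no zero row, so $U$ contains no terminal other than $j$. The remaining matrix is the transfer matrix of both $G-j$ and $G'-U$, excited at $\mathcal B\setminus\{j\}$. These networks are generic and active. By Proposition 4.1, they have the same order and the same number of hidden nodes.

Their order is less than $N$, so $U$ is nonempty. This forces $j\in U$, since every node of $G'$ can be reached from $\mathcal B$. The count of hidden nodes now gives $U=\{j\}$. Hence no edge of $G'$ enters $j$. ∎

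### C. A condition for global identifiability

The two propositions justify the following moves on the graph and its terminals.

- **M1.** If $j\in\mathcal B$ satisfies (4), declare $j$ and its in-neighbors measured, and delete the edges entering $j$.
- **M2.** If $j$ satisfies the assumptions of Proposition 5.2, declare it measured.

The moves **M1\*** and **M2\*** are obtained by reversing all edges and exchanging $\mathcal B$ with $\mathcal C$. The moves involve no new experiment. They record which signals have been shown to be common to $G$ and a rival.

**Theorem 5.1.** Let $G$ be generic and active, and perform any sequence of moves. Every rival is equivalent to a network that contains all the deleted edges, with the same modules as in $G$. If all edges are deleted, then $G$ is reconstructible.

**Proof:** We show that each move can be carried out on $G$ and on a rival together, and that the result is again a generic active network and a rival.

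For M1, apply Proposition 5.1 and declare the in-neighbors of $j$ measured in both networks. They have the same enlarged transfer matrix $F^+$. The modules entering $j$ form a feedback $\Gamma$ from measured to excited nodes, and $\Gamma$ is the same in both networks. Deleting it gives the common transfer matrix $F^+(I+\Gamma F^+)^{-1}$. Now $j$ is a source in both networks, so $w_j=w'_j=\iota_j$, and $j$ can be declared measured.

Both networks remain active. Indeed, a path from $\mathcal B$ can be started at its last excited node, and a path to $\mathcal C$ can be stopped at its first measured node. The shortened paths use no deleted edge. The numbers $N$ and $h$ change by the same amounts in both networks, so the second is still a rival of the first.

For M2, Proposition 5.2 gives $w_j=w'_j=\iota_j$. The starred moves follow by transposition.

Both ends of a deleted edge are terminals from then on, so later renamings and rescalings do not affect its module. If no edge of $G$ remains, then $N=h=0$, and the same holds for the rival by Proposition 4.1. ∎

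**Definition 3.** An active network satisfies the *two-path condition* if, for all nodes $u\ne v$, there are a path from $\mathcal B$ to $v$ and a path from $v$ to $\mathcal C$ that avoid $u$.

In other words, the network remains active when any one node is deleted. By Menger's theorem, this means that each unexcited node $v$ has two paths from $\mathcal B$ sharing only $v$, and each unmeasured node $v$ has two paths to $\mathcal C$ sharing only $v$.

We can now state the main result.

**Theorem 5.2.** Every generic network that satisfies the two-path condition is reconstructible, whatever its number of nodes and the orders of its modules. That is, among all active networks with no more free parameters, and among all generic active networks, $F$ determines $G$ up to the labels and constant scalings of the hidden nodes.

**Proof:** Under the two-path condition, no single node separates two distinct nodes $j,v$ from $\mathcal C$, or from $\mathcal B$. By Menger's theorem, M1 is allowed at every excited node and M1\* at every measured node. These moves preserve the two-path condition, by the shortening of paths used in the previous proof.

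As long as an edge remains, some excited node $j$ has an outgoing edge, because the network is active. Apply M1 at $j$, which makes it measured. Then apply M1\* at $j$, which deletes its outgoing edges. The number of edges decreases, so all edges are eventually deleted. Theorem 5.1 concludes. ∎

## VI. Choosing the excitations and measurements

A graph with at least three nodes is *strongly 2-connected* if it remains strongly connected when any one node is deleted. Bidirectional rings and rectangular grids are examples.

**Corollary 6.1.** A generic strongly 2-connected network is reconstructible from any two excited nodes and any two measured nodes.

**Proof:** After one node is deleted, an excited node and a measured node remain in a strongly connected graph. Theorem 5.2 applies. ∎

Four scalar transfer functions thus determine arbitrarily many modules, even if all of them have order one. This answers questions 1–3. In the fully excited setting of [1], with $N_i^+$ the set of out-neighbors of $i$, we obtain the following.

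**Corollary 6.2.** Let $G$ be generic with all nodes excited. Suppose that $b_{N_i^+\to\mathcal C}\ge2$ for every unmeasured node $i$. Then $G$ is the only network on $V$, of any topology and of order at most $N$, with transfer matrix $F$.

**Proof:** The two-path condition holds, and there are no hidden nodes. Any network on $V$ with transfer matrix $F$ is active, since $F$ has no zero column. ∎

The order bound thus replaces the requirement $b_{N_i^+\to\mathcal C}=|N_i^+|$ of [1] by two paths, and it removes the need to know the topology.

For question 4, consider the model

$$w=Gw+Kr,\qquad y=Hw,$$

where $K$ and $H$ are strictly proper and unknown, including their zero patterns. Regard each input as an excited source and each output as a measured sink. This gives an *extended network* in which all nodes of $G$ are hidden.

**Corollary 6.3.** Suppose that the extended network is generic and active. Suppose also that each node $v$ of $G$ has two paths from the inputs sharing only $v$, and two paths to the outputs sharing only $v$. Then the extended network is reconstructible. In particular, among its rivals, $H(I-G)^{-1}K$ determines $(G,K,H)$ up to

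$$(G,K,H)\mapsto(SGS^{-1},\,SK,\,HS^{-1}),$$

where $S$ is a constant scaled permutation matrix. The path assumption holds if $G$ is strongly 2-connected, two actuators act on distinct nodes, and two sensors read distinct nodes.

**Proof:** Every node of $G$, and hence every output, can be reached from two different inputs. So M2 applies at each input. Likewise, M2\* applies at each output. All terminals are then both excited and measured, and the two-path condition holds. The proof of Theorem 5.2 deletes all edges. The last claim follows as in Corollary 6.1. ∎

Without loops, half of the two-path condition is enough, and a single sensor can suffice.

**Corollary 6.4.** Let $G$ be generic, active and acyclic. If each unexcited node $v$ has two paths from $\mathcal B$ sharing only $v$, then $G$ is reconstructible.

**Proof:** Choose a source $j$ with an outgoing edge. Every other node can be reached from $\mathcal B\setminus\{j\}$. Apply M2 if $j$ is unmeasured, and then M1\* at $j$. The assumptions are preserved and the number of edges decreases. Repeat, and use Theorem 5.1. ∎

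The two-path condition is therefore not necessary in general. It is necessary in the following setting, where question 5 has a complete answer. Call a network *bidirectional* if $j\to i$ is an edge whenever $i\to j$ is. The two modules are independent of each other.

**Theorem 6.1.** Let $G$ be generic, connected and bidirectional, with at least two nodes and $\mathcal B=\mathcal C\ne\emptyset$. Then $G$ is reconstructible if and only if it satisfies the two-path condition. The smallest number of terminals that achieves this is two if the graph has no cut node. Otherwise it is the number of leaf blocks, that is, of blocks containing exactly one cut node.

**Proof:** *Sufficiency* is Theorem 5.2.

*Necessity.* If the condition fails, deleting some node $u$ leaves a component $U$ without terminals. Transpose the principal submatrix of $G$ on $U\cup\{u\}$. The nodes of $U$ act on the rest of the network only through the scalar

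$$G_{uU}(I-G_{UU})^{-1}G_{Uu},$$

which is unchanged. We thus obtain a rival.

An equivalence must match modules with equal poles. It must fix $u$, because $u$ is a terminal or an end of an unchanged edge. But a module that led from $u$ into $U$ now enters $u$. So the rival is not equivalent to $G$.

*Number of terminals.* The condition requires at least two terminals, and two suffice if there is no cut node. Otherwise, each leaf block needs a terminal other than its cut node. One such terminal per leaf block is enough. Indeed, each component left by deleting a cut node contains one of them, while deleting any other node leaves a connected graph with a terminal. ∎

## VII. Algorithmic complexity

Let the graph have $L$ nodes and $n$ edges. Activeness is checked by a forward search from $\mathcal B$ and a backward search from $\mathcal C$. Repeating this with each node deleted checks the two-path condition in $O(L(L+n))$ operations. The optimal terminal set of Theorem 6.1 is read from the block decomposition, which takes $O(L+n)$ operations. Neither computation involves the module orders.

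## VIII. Conclusions

For generic strictly proper modules of arbitrary orders, we have shown that two disjoint paths on each side of every node make a network the unique simplest explanation of its transfer matrix, up to the labels and scalings of its hidden nodes. Two excitations and two measurements therefore suffice for every strongly 2-connected graph. For connected bidirectional networks with $\mathcal B=\mathcal C$, the condition is exact and gives an optimal placement of the terminals.

Several questions remain open. One excitation and one measurement are not enough for a strongly 2-connected network, and we have not decided whether three signals suffice at all orders. We have not obtained a necessary and sufficient condition for general directed graphs, nor treated direct feedthrough or poles fixed at the origin. Finally, the proof compares two solutions without constructing either. An efficient reconstruction method, and its sensitivity to noise, remain to be studied.

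## Appendix: Proof of Lemma 4.2

If (2) holds, then $\partial G=SG-GS$ with $S=\operatorname{diag}(s)$. Hence $\partial F=-s_yt_y\iota_y$, and $t_y\wedge\partial F=0$. These variations of the parameters form a space of dimension $h+\varepsilon_y$, because every node has a path to $\mathcal C$, where $s$ vanishes.

By (1), it remains to show that the $2N$ functions

$$\varphi_{e,m}=\frac{(t_y\wedge t_{e^+})\,w_{e^-}}{(z-p_e)^m},\qquad m=1,2,$$

satisfy at most $h+\varepsilon_y$ independent linear relations over $\mathbb C$.

We prove this for an increasing sequence of arc sets $E$. For a given $E$, we keep only the functions with $e\in E$, compute them in the network formed by $E$, and replace $h$ by the number $h(E)$ of hidden nodes met by $E$. At each stage, every node met by $E$ has a path from $\mathcal B$ and a path to $\mathcal C$ within $E$.

*Initial set.* If $y\in\mathcal C$, take $E=\emptyset$. Otherwise, Menger's theorem gives two paths from $y$ to $\mathcal C$ that share only $y$. Choose them without measured interior nodes, and let $E$ contain one arc for each of their edges.

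A relation corresponds to a variation with $t_y\wedge\partial F=0$ in this network. Note that

$$\frac{\partial g_e}{g_e}=\frac{\partial\kappa_e}{\kappa_e}+\frac{\partial p_e}{z-p_e}.$$

Column $y$ of the relation says that the sums of $\partial g_e/g_e$ along the two paths are equal. Since the poles are distinct, all $\partial p_e$ vanish. Call the common sum $\sigma_y$.

For another node $v$ on the paths, let $\sigma_v$ be the sum of $\partial g_e/g_e$ over the arcs after $v$. Then $\partial t_v=\sigma_vt_v$ and $t_y\wedge t_v\ne0$. Hence $\sigma_v=0$ if $v$ is excited, and also at the two measured ends. Since $\partial\kappa_e/\kappa_e=\sigma_{e^-}-\sigma_{e^+}$, there are at most $h(E)+1$ independent relations.

*Choosing the next arcs.* Call a node *fed* if it is excited or met by $E$, and *seen* if it is measured or met by $E$. Suppose that some arc lies outside $E$. It is on a walk from $\mathcal B$ to $\mathcal C$, so there is a nonempty walk outside $E$ from a fed node to a seen node.

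Take a shortest such walk $e_1,\dots,e_k$, from $u$ to $v$. Its $k-1$ interior nodes are distinct, and they are neither fed nor seen. Let $E^+$ be $E$ together with these arcs. Then $h(E^+)=h(E)+k-1$.

In the network formed by $E$, we have $w_u\ne0$. We also have $t_y\wedge t_v\ne0$. To see this, note that $y$ is a source, so $v\ne y$ and a path from $v$ to $\mathcal C$ avoids $y$. If $y\in\mathcal C$, this already gives two disjoint paths from $\{y,v\}$ to $\mathcal C$. Otherwise, follow the path from $v$ until it first meets one of the two initial paths, if it does, and continue along that one. The other initial path is disjoint from the result. Lemma 4.1(b) applies in both cases.

*Counting the relations.* In the network formed by $E^+$, the interior nodes of the new walk are hidden and have one incoming and one outgoing arc. The $2k$ new functions $\varphi_{e_l,m}$ therefore span the same space as the $k+1$ functions

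$$\psi_0=\frac{(t_y\wedge t_v)\,w_u}{\prod_{l=1}^k(z-p_{e_l})},\qquad \psi_l=\frac{\psi_0}{z-p_{e_l}}\quad(1\le l\le k).$$

Specialize $\kappa_{e_1}$ to zero in these functions and in the old ones. The old functions, and the factor $(t_y\wedge t_v)w_u$, become those of $E$. By genericity, the old functions have no pole at any $p_{e_l}$, and this factor is finite and nonzero there.

A nontrivial combination of $\psi_0,\dots,\psi_k$ is this factor times a nonzero strictly proper function whose poles lie among the $p_{e_l}$. It has a pole at one of them, so it is not a combination of the old functions. By specialization, the rank for $E^+$ exceeds the rank for $E$ by at least $k+1$.

The number of independent relations thus grows by at most $2k-(k+1)=h(E^+)-h(E)$. We continue until $E$ contains all arcs. ∎
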